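# Maximally Self-similar Networks on the Square Torus Are Rarely Lattices

Claude

*Autonomous unpublished manuscript*

**Abstract**—*A network trained by a Kohonen rule on randomly translated copies of itself descends, in the mean, an error which measures its lack of self-similarity. The rule also preserves every regular lattice. On the circle these properties agree, since equal spacing minimises the error at every size. This paper determines how far the agreement extends to the square torus with uniformly distributed translations.*

*We prove that the number of sizes $N\le Y$ at which some lattice minimises the error is of exact order $Y\log\log Y/\sqrt{\log Y}$. For almost all $N$, with cells of unit mean area, the least error exceeds the hexagonal bound by an amount of exact order $\log\log N$, while every lattice exceeds it by at least $(\log N)^\gamma$, for any fixed $\gamma<1/2$. At each fixed size for which no lattice is optimal, $N=17$ being one, the mean time to approach a lattice from a uniformly random start is at least exponential in $1/\alpha$ for small constant learning parameters $\alpha$.*

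**Keywords**—Self-similarity, Kohonen rule, Optimal quantisation, Lattices, Dislocations, Convergence time.

## 1. INTRODUCTION: THE PRICE OF REGULARITY

Clippingdale and Wilson (1996) introduced networks whose input at each iteration is a randomly transformed copy of the network itself. For uniform translations, they showed that learning is gradient descent in the mean on a self-similarity error, and that lattices are fixed up to translation. They gave a convergence theorem on the circle. On the square torus their simulations reached a lattice at every size up to 32, but some sizes, such as $N=17$, were unusually slow. An annealed network of 256 units retained dislocations. There are two possible readings of these observations:

1. The best network is a lattice, and the rule sometimes has difficulty in finding it.
2. The best network is not a lattice, so that the rule must sometimes increase its error to become regular.

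We show that the second situation holds at $N=17$ and at almost every size. We also count the exceptions to within a constant factor.

The error in question is the quadratic quantisation error. Fejes Tóth (1972) bounded it below by the error of regular hexagons, and stability versions of the bound were given by Gruber (2001) and Bourne et al. (2014). Tisdell et al. (2025) used gaps between the sizes which fit the hexagonal torus to bound the number of defects there by $O(N^{1/4})$. On the square torus, Connelly et al. (2017) obtained good disc packings at special sizes from continued fractions. The closest result is that of Muratov and Simon (2026) for the planar Coulomb energy on a torus: at some sizes every minimiser is a lattice, and at others arithmetic forces defects (see also arXiv:2612.10083). We know of no earlier determination, for either energy, of the order of the number of such sizes or of the typical excess.

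After describing the network, we calculate the error of a lattice and treat $N=17$. We then state the results for large networks and deduce a lower bound on the convergence time. The longer proofs are in the Appendix.

## 2. NETWORK STRUCTURE AND ERROR MEASURE

A network $X=(x_1,\dots,x_N)$ consists of $N$ units on the torus $\mathbb T_N=\mathbb C/\sqrt N\,\mathbb Z[i]$, which has area $N$. We identify $X$ with its periodic lift to the plane. The Voronoi cell of $x_j$ is $V_j$, with ties going to the lowest index.

At iteration $n$, an independent uniform translation $\theta$ is drawn, and $x_j$ moves by $\alpha(n)\Delta_j$, where

$$\Delta_j=\sum_{i:\ x_i+\theta\in V_j}(x_i+\theta-x_j).\tag{1}$$

Differences denote shortest displacements. The self-similarity error is

$$\varepsilon(X)=E\sum_i\min_j|x_i+\theta-x_j|^2=\int_{\mathbb T_N}\min_j|y-x_j|^2\,dy.\tag{2}$$

A regular hexagon of unit area has second moment $\kappa=5/(18\sqrt3)$. By the bound of Fejes Tóth, the *excess* $e(X)=\varepsilon(X)-\kappa N$ is non-negative.

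A *lattice* of order $N$ is a coset of a subgroup of order $N$. Let $e_*(N)$ be the least excess of any network, and $e_L(N)$ that of any lattice. We call $N$ a *lattice size* if $e_*(N)=e_L(N)$. A minimiser has distinct units, since moving a duplicate to a new position lowers (2).

"Almost all" refers to natural density. Positive constants $c,C$, and those implied by $\ll$, $O$ and $\asymp$, are absolute unless stated otherwise.

## 3. LATTICE NETWORKS

### 3.1. The Error of a Triangle

Let the angles of a triangle $T$ have cotangents $t_1,t_2,t_3$, and put $S=t_1+t_2+t_3$ and $P=t_1t_2t_3$. Then $t_1t_2+t_2t_3+t_3t_1=1$, and the side lengths satisfy $l_i^2=2|T|(t_j+t_k)$. In particular $S=\sum l_i^2/(4|T|)$.

LEMMA 1. *If $T$ is non-obtuse, the integral over $T$ of the squared distance to the nearest vertex is $|T|^2(S+P)/6$. Moreover,*

$$\tfrac14(S-\sqrt3)\le S+P-12\kappa\le S-\sqrt3.\tag{3}$$

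*Proof.* The circumcentre and the midpoints of the sides divide $T$ into six right triangles. The two on side $i$ contribute $l_i^4t_i(3+t_i^2)/96$. The formula follows from

$$\sum t_i(t_j+t_k)^2=S+3P,\qquad \sum t_i^3(t_j+t_k)^2=S-5P.$$

We have $S\ge\sqrt3$, $0\le P\le3^{-3/2}$ and $12\kappa=\sqrt3+3^{-3/2}$. These give the upper bound, and the lower bound when $S\ge2$. For $S\le2$, Schur's inequality gives $S+P\ge S+S(4-S^2)/9$. The right side is concave and satisfies the required bound at $S=\sqrt3$ and $S=2$. □

### 3.2. Arithmetic of the Lattices

Lattices of order $N$ correspond, after scaling, to sublattices of index $N$ in $\mathbb Z[i]$. For a positively oriented basis $a,b$ of such a sublattice, put

$$N=\operatorname{Im}(\bar ab),\qquad A=|a|^2+|b|^2-\operatorname{Re}(\bar ab).\tag{4}$$

The triangle $0,a,b$ has $S=A/N$. A basis minimising $A$ gives a non-obtuse triangle, since otherwise exchanging the diagonals of a parallelogram would lower $A$. Its copies form a Delaunay triangulation, so Lemma 1 gives

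$$e=N(S+P-12\kappa)/12.\tag{5}$$

Call $(A,N)$ *admissible* if (4) holds for some Gaussian integers $a,b$. Define the *misfit*

$$f(N)=\min\{A-\sqrt3N:\ (A,N)\text{ admissible}\}.$$

By (3) and (5),

$$f(N)/48\le e_L(N)\le f(N)/12.\tag{6}$$

Let $\omega=e^{i\pi/3}$. The numbers $z=a-\omega b$ form the ring of integers $\mathcal O=\mathbb Z[e^{i\pi/6}]$ of the twelfth cyclotomic field, which is a principal ideal domain. The map $z\mapsto z'=a-\bar\omega b$ is an automorphism sending $\sqrt3$ to $-\sqrt3$, and

$$|z|^2=A+\sqrt3N,\qquad |z'|^2=A-\sqrt3N.\tag{7}$$

Thus $(A,N)$ is admissible exactly when $A+\sqrt3N$ has the form $z\bar z$. Mazel et al. (2019) also use this ring to describe nearly equilateral integer triangles.

### 3.3. The 17-unit Network

THEOREM 1. *The best lattice of order 17 is square, and it is not a local minimum of the error. Hence 17 is not a lattice size.*

*Proof.* Up to symmetries of the square, the sublattices of index 17 are $\{(s,t):t\equiv ks\pmod{17}\}$ for $0\le k\le5$. Their non-obtuse triangles have squared sides

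$$(1,289,290),\ (2,145,145),\ (5,58,61),\ (10,29,37),\ (17,17,34),\ (13,25,26).$$

The first four have $S>2$, and the last has $S+P=10046/4913>2$. The square lattice, $k=4$, has $S+P=2$ and is therefore best.

Its units can be labelled modulo 17 so that steps along its orthonormal basis vectors $g_1,g_2$ add 4 and 1 to the label. Move $x_j$ by $tu_j$, where $u_j=s_jg_2$ and $s_j=\cos(2\pi j/17)$.

With the cells held fixed, the error increases by $t^2\sum s_j^2$. Reassigning the strip along the edge between $V_i$ and $V_j$ lowers it by

$$t^2\int_{\text{edge}}\big(\langle y-x_i,u_i\rangle-\langle y-x_j,u_j\rangle\big)^2+O(|t|^3).$$

Neighbourhoods of the vertices contribute $O(|t|^3)$. The total coefficient of $t^2$ is thus

$$\sum_j\left[\frac{(s_{j+1}-s_j)^2}{4}-\frac{(s_{j+4}-s_j)^2}{12}\right]=\frac{17}{6}\left(3\sin^2\frac{\pi}{17}-\sin^2\frac{4\pi}{17}\right)<0.\qquad\square$$

## 4. LARGE NETWORKS

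### 4.1. Frequency of Optimal Lattices

The following theorems are proved in the Appendix.

THEOREM 2. *For large $Y$,*

$$\#\{N\le Y:\ N\text{ is a lattice size}\}\asymp\frac{Y\log\log Y}{\sqrt{\log Y}}.$$

THEOREM 3. *Fix $\gamma<1/2$. For almost all $N$,*

$$c\log\log N\le e_*(N)\le C\log\log N,\qquad e_L(N)\ge(\log N)^\gamma.$$

### 4.2. Discussion

The proofs compare two ways of fitting $N$ units to the torus. A lattice pays its misfit. Since the numbers $z\bar z$ are about as sparse as sums of two squares, only a fraction $O(F/\sqrt{\log Y})$ of sizes have misfit at most $F$.

Alternatively, a network can start from a well-fitting lattice with $k$ extra units and remove them along a slit. This costs only $O(\log k)$, as for a dislocation dipole in elasticity (Hirth & Lothe, 1982). For almost all $N$, a value of $k$ bounded by a power of $\log N$ is available. The converse step shows that a network of excess at most $B$ must lie within $e^{CB}$ units of a size with misfit $O(B)$. Together these place the changeover at misfits of order $\log\log N$.

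## 5. CONVERGENCE TIME

### 5.1. An Exponential Lower Bound

If $b<e_L(N)$, the set $\{e>b\}$ is a neighbourhood of all the lattices. The first time $\tau$ at which $e(X(n))\ge b$ therefore bounds below the time needed to reach a lattice within any sufficiently small tolerance. A drift argument of a standard kind (Hajek, 1982) now applies.

THEOREM 4. *Suppose that $N$ is not a lattice size, and let $e_*(N)<a<b<e_L(N)$. There are $c,\alpha_0>0$, depending on $N,a,b$, such that for every initial network with $e\le a$ and every deterministic non-increasing schedule with $0<\alpha(n)\le\alpha_0$,*

$$\operatorname{Prob}\{\tau\le t\}\le\sum_{n=1}^t e^{-c/\alpha(n)}.\tag{8}$$

*Proof.* Put $m_j=\int_{V_j}(y-x_j)\,dy$. Then $E\Delta=m$, and $|\Delta|\le D=N^{3/2}$.

On configurations of $N'\le N$ distinct points of $\mathbb T_N$, the error is $C^1$ with gradient $-2m$, by dominated convergence. It is semialgebraic, being a sum of polynomial integrals over Voronoi polygons. It therefore has finitely many critical values.

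If $m\to0$ along a convergent sequence of networks, summing $m_j$ over each cluster of coalescing units shows that the distinct limit points form a critical configuration. By compactness, there are $a<a_1<a_2<b$ and $c_0>0$ such that $|m|\ge c_0$ whenever $a_1\le e\le a_2$.

Holding the cells fixed shows that a step with parameter $\alpha$ changes $e$ by at most

$$-2\alpha\langle m,\Delta\rangle+\alpha^2ND^2.$$

Choose $\alpha_0\le c_0^2/(ND^2)$ so small that this never exceeds $(a_2-a_1)/2$.

Fix $s$ and put $\lambda=1/(2\alpha(s)D^2)$. For a later step starting in $[a_1,a_2]$, Hoeffding's lemma bounds the conditional mean of the factor by which $\exp(\lambda e)$ changes by

$$\exp\{\lambda\alpha(-2|m|^2+2\lambda\alpha D^2|m|^2+\alpha ND^2)\}\le1.$$

Hence $\exp(\lambda e)$, stopped on leaving the interval, is a supermartingale. An excursion entering from below at time $s$ leaves above with probability at most $\exp(-\lambda(a_2-a_1)/2)$. The event $\tau\le t$ requires such an excursion for some $s\le t$, which proves (8). □

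### 5.2. Discussion

For constant $\alpha\le\alpha_0$, (8) gives $E\tau\ge\frac14e^{c/\alpha}$. A uniformly random initial network has $e\le a$ with positive probability independent of $\alpha$, so its mean convergence time is also at least exponential in $1/\alpha$.

If instead the schedule satisfies $\alpha(n)\le c/(2\log(n+2))$, the sum in (8) is below $1/2$. With probability at least $1/2$, a network started with $e\le a$ then stays away from the lattices for ever.

These are statements at fixed $N$. They give no rate of growth in $N$ at fixed $\alpha$, and do not predict the times observed at $\alpha=0.1$.

## 6. CONCLUSIONS: SYMMETRY AND SELF-SIMILARITY

On the circle, the regular network is always the most self-similar. On the square torus this holds only for a proportion of order $\log\log Y/\sqrt{\log Y}$ of the sizes up to $Y$. At every other size, any convergence theorem covering all initial states must allow times exponential in $1/\alpha$ for small $\alpha$. The sharp constants in Theorems 2 and 3 remain open.

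## APPENDIX: PROOF OF THEOREMS 2 AND 3

Lemma 2 constructs networks of small excess. Lemmas 3 and 4 show that small excess requires a nearby size of small misfit. Lemmas 5–7 describe the distribution of such sizes, and the theorems follow by combining the two groups.

### Preliminaries

Units are distinct throughout. Let $H=\ell(\mathbb Z+\omega\mathbb Z)$, with $\ell^2=2/\sqrt3$, be the hexagonal lattice of unit cell area. A unit $x$ is *$s$-regular* if its cell is a hexagon and, for some $|u|=1$, its six neighbours lie within $s$ of the respective points $x+u\ell\omega^k$. Fix a sufficiently small absolute $\eta>0$. "Regular" will mean $\eta$-regular.

#### Bounds on the cells

The moment inequality of Fejes Tóth (1972) states that a convex polygon with at most $n$ sides and area $v$ has second moment at least $\kappa_nv^2$ about any point, where

$$\kappa_n=\frac1{2n}\left(\frac13\tan\frac\pi n+\cot\frac\pi n\right)\ge\frac1{2\pi}.$$

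Equality holds only for the regular $n$-gon about its centre. We use it cell by cell, as do Bourne et al. (2014).

Let $V_j$ have $n_j$ sides, area $v_j$ and moment $I_j$ about $x_j$. Put

$$d_j=I_j-2\kappa v_j+\kappa+\kappa(n_j-6)/200.$$

Euler's formula gives $\sum n_j\le6N$, so

$$e(X)=\sum d_j+\frac{\kappa}{200}\Big(6N-\sum n_j\Big)\ge\sum d_j.\tag{A.1}$$

Minimising over $v_j$ gives $d_j\ge\kappa[1+(n_j-6)/200-\kappa/\kappa_{n_j}]$. For $n=3,4,5,7$, the ratio $\kappa/\kappa_n$ is below $0.84,\ 0.97,\ 0.991,\ 1.004$ respectively. For all $n$ it is below $1.008$. Thus $d_j\ge cn_j$ if $n_j\ne6$.

For a hexagon, $d_j=(I_j-\kappa v_j^2)+\kappa(v_j-1)^2\ge0$. If $d_j\to0$ along a sequence of hexagons, their areas tend to 1 and their moments are bounded, so by convexity their diameters are bounded. Every limit is a regular hexagon centred on its unit. Since the neighbours are the reflections of the unit in the sides, the unit is eventually regular. Hence $d_j\ge c$ for every irregular unit.

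Using also $d_j\ge I_j-2\kappa v_j$ and $I_j\ge v_j^2/(2\pi)$, we obtain

$$1+n_j+v_j+I_j\le Cd_j\quad\text{for irregular units.}\tag{A.2}$$

Near the perfect arrangement, $d_j$ is a smooth non-negative function of the six neighbours and vanishes at that arrangement. Therefore

$$d_j\le Cs^2\quad\text{for $s$-regular units, }s\le\eta.\tag{A.3}$$

#### Bounds on the strain

A regular unit and two consecutive regular neighbours form a Delaunay triangle. Indeed, their circumdisc is empty, and a fourth unit on its boundary would be too close to one of the three. Let $\Omega$ be the union of these triangles.

A *chart* is a local map $\varphi$ taking these triangles affinely onto triangles of $H$, preserving orientation and adjacency. Interior vertices of $\Omega$ have degree six. Charts therefore exist on simply connected open subsets of $\Omega$, and are unique up to orientation-preserving symmetries of $H$.

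Write a real-linear map as $Gz=pz+q\bar z$, with $|G|^2=|p|^2+|q|^2$ and $J=\det G=|p|^2-|q|^2$. Let $S,P$ refer to the preimage under $G$ of a triangle of $H$. Then

$$S-\sqrt3=2\sqrt3\,|q|^2/J.\tag{A.4}$$

Define

$$U(G)=\frac{S+P}{12J}-2\kappa+\kappa J=\frac{\kappa(J-1)^2}{J}+\frac{S+P-12\kappa}{12J}.$$

Near $SO(2)$ this function is smooth, and (3) and (A.4) give $U(G)\asymp\operatorname{dist}^2(G,SO(2))$. The value $U(\nabla\varphi)$ is independent of the chart. Since $J=1/(2|T|)$ on a triangle $T\subset\Omega$, Lemma 1 shows that $T$ contributes

$$\int_T(U+2\kappa-\kappa J)\tag{A.5}$$

to the error.

Suppose that $e(X)\le B$, with $B\ge1$. By (A.1) and (A.2), there are $O(B)$ irregular units, and the totals of their sides, areas and moments are $O(B)$. Every cell has radius $O(B)$: an empty disc of radius $r>2$ contains a concentric disc of radius $r/2$ covered by irregular cells, which contributes $\gg r^4$ to their moments.

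The cell of a regular unit with six regular neighbours lies in $\Omega$. Hence $|\Omega|\ge N-CB$. There are at most $2N$ triangles, so $\int_\Omega J\le N$. Summing (A.5) gives

$$\int_\Omega U\le CB.\tag{A.6}$$

### Networks with and without defects

LEMMA 2. *Fix $F_0$. If $N$ is large, $0\le k\le N^{1/4}$ and $f(N+k)\le F_0$, then $e_*(N)\le C(F_0)\log(k+2)$.*

*Proof.* By (A.4), $\mathbb T_N$ has a lattice of order $N+k$ with a basis $g_1,g_2$ within $O(N^{-1/2})$ of a rotation of $\ell,\ell\omega$. Use coordinates $sg_1+tg_2$.

For $1\le t\le k$, put $w_t=\min(t,k+1-t)$. In row $t$, replace the $2w_t-1$ units with $|s|<w_t$ by the $2w_t-2$ points which divide $[-w_t,w_t]$ equally. The modified region embeds in the torus, and $N$ units remain.

Row $t$ now consists of the solutions of $s-\psi_t(s)\in\mathbb Z$, where

$$\psi_t(s)=\min\left(1,\max\left(0,\frac{s+w_t}{2w_t}\right)\right).$$

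For $1\le t,t'\le k$,

$$|\psi_t(s)-\psi_{t'}(s')|\le(|s-s'|+|t-t'|)/(2w_t).$$

Thus, once $w_t$ exceeds a large constant, the $O(w_t)$ units of row $t$ with $|s|\le w_t+10$ are $O(w_t^{-1}+N^{-1/2})$-regular.

All but $O(1)$ of the other units retain their lattice cells and are $O(N^{-1/2})$-regular. The exceptions have bounded $d_j$ and $n_j$, since the network has separation bounded below and covering radius bounded above. The equality in (A.1), together with (A.3), gives

$$e\ll1+\sum_{t=1}^k\frac1{w_t}\ll\log(k+2).\qquad\square$$

The next proof makes the energy convex by adding a multiple of the determinant, a device from elasticity also used for quantisation by Caglioti et al. (2016).

LEMMA 3. *Let $Z$ consist of $M$ units on $\mathbb T_N$, all regular. Then $f(M)\le C\int_{\mathbb T_N}U$. If $M=N$, then $e(Z)\ge e_L(N)$.*

*Proof.* There is a chart $\varphi$ on the whole plane. It is uniformly locally bi-Lipschitz, hence a covering, hence a homeomorphism. It conjugates each non-zero period to an orientation-preserving symmetry of $H$ without fixed points, which must be a translation.

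Thus $\varphi(y)-G_0y$ is periodic for some linear map $G_0z=p_0z+q_0\bar z$ taking periods into $H$. Consequently,

$$\int\nabla\varphi=NG_0,\qquad\int J=N\det G_0=M.\tag{A.7}$$

The set $G_0^{-1}H$ is a lattice of order $M$. By (A.4) and Jensen's inequality,

$$f(M)\le2\sqrt3N|q_0|^2\le2\sqrt3\int|q|^2\le C\int U.$$

Now let $M=N$. Then $\det G_0=1$ and $|q_0|\le C\eta$, so $G_0$ is within $C\eta$ of $SO(2)$. Choose $\mu>0$ such that $U_1=U-2\mu|q|^2\ge0$ on a fixed neighbourhood of $SO(2)$. Note that

$$U+\mu J=U_1+\mu|G|^2.$$

Since $U_1$ vanishes on $SO(2)$, its Hessian is at least $-\mu I$ within some fixed distance $2r_0$ of $SO(2)$. For a value $G$ of $\nabla\varphi$, consider the remainder

$$U_1(G)-U_1(G_0)-DU_1(G_0)(G-G_0).$$

If $|G-G_0|\le r_0$, it is at least $-\mu|G-G_0|^2/2$. Otherwise it is at least $-C\eta\ge-\mu r_0^2$, provided $\eta$ was chosen small enough. In both cases $U+\mu J$ lies above its tangent plane at $G_0$.

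Integrating and using (A.5) and (A.7), we find $e(Z)=\int U\ge NU(G_0)$. By (5), the last quantity is the excess of $G_0^{-1}H$. □

To remove defects, we combine the growing discs of Sandier (1998) and Jerrard (1999) with geometric rigidity, which Theil (2006) applied to crystallisation. The rigidity theorem (Friesecke et al., 2002) states that on a bounded Lipschitz domain, every $H^1$ map $\varphi$ admits a rotation $R$ with

$$\|\nabla\varphi-R\|_2\le C\,\|\operatorname{dist}(\nabla\varphi,SO(2))\|_2.$$

The constant depends only on the domain and is unchanged by similarities.

LEMMA 4. *There is $C_1\ge1$ with the following property. If $B\ge1$, $e^{C_1B}\le N^{1/4}$ and $e_*(N)\le B$, then some $M$ satisfies*

$$|M-N|\le e^{C_1B},\qquad f(M)\le C_1B,$$

*with $M\ne N$ unless $N$ is a lattice size.*

*Proof.* Let $X$ be a minimiser. If all its units are regular, apply Lemma 3 with $Z=X$. Otherwise we construct a regular network $Z$ from it. Let $\delta>0$ be a small absolute constant, chosen below.

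*(i) Isolating the defects.* About each irregular unit place a disc of radius $CB+100$, so that the complement of the discs lies in the interior of $\Omega$. Repeat the following operation.

- If the eightfold dilates of the discs are disjoint, replace every disc by its dilate. Call this a growth step.
- Otherwise choose two discs, of radii $r_1,r_2$, whose dilates meet. Replace them by one disc of radius $9(r_1+r_2)$ containing both.

There are $O(B)$ mergers, and each operation multiplies the sum of the radii by at most 9. The rings added in different growth steps are disjoint. By (A.6), one of the first $O(B/\delta^2)$ growth steps adds rings

$$\mathcal R_i=\{r_i<|y-y_i|<8r_i\}$$

whose energies $\delta_i^2=\int_{\mathcal R_i}U$ sum to at most $\delta^2$. Stop at that step. The radii sum to at most $e^{C(\delta)B}$, so all the discs used embed in the torus if $C_1$ is large.

*(ii) Closing the chart.* Fix a ring, and write $r=r_i$. Cover it by two sectors of angle $3\pi/2$, overlapping in two quarter-rings $Q,Q'$. Choose charts $\varphi_1,\varphi_2$ on the sectors which agree on $Q$.

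Apply rigidity and the Poincaré inequality to each chart, and compare the results on $Q$. This gives a single rigid motion $\rho$, with gradient $R$, such that on each sector

$$\int\big(|\nabla\varphi_k-R|^2+r^{-2}|\varphi_k-\rho|^2\big)\le C\delta_i^2.\tag{A.8}$$

On $Q'$ we have $\varphi_2=\omega^m\varphi_1+h$ for some $m$ and some $h\in H$. For small $\delta$, the gradient term in (A.8) forces $\omega^m=1$. The other term then gives $|h|\le C\delta$, so $h=0$. The charts therefore define a single map $\varphi$ on the ring.

*(iii) Filling the disc.* For each triangle $T\subset\mathcal R_i$, put

$$a_T=\sup_T\big(|\nabla\varphi-R|+|\varphi-\rho|/r\big).$$

The maps are affine on $T$, which is nearly equilateral with area near $1/2$. Hence (A.8) gives $\sum a_T^2\le C\delta_i^2$.

Let $\chi$ be a radial cutoff equal to 0 up to radius $3r$ and to 1 beyond radius $4r$, with $|\nabla\chi|\le1/r$. On the disc of radius $7r$ put

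$$\Phi=\rho+\chi(\varphi-\rho).$$

Then $|\nabla\Phi-R|\le Ca_T\le C\delta$ on each such $T$, and $\nabla\Phi=R$ within radius $3r$. Thus $\Phi-\rho$ has Lipschitz constant $O(\delta)$.

Within radius $6r$, replace the units by the points of $\Phi^{-1}(H)$. This changes nothing beyond radius $4r$. Each resulting unit $x$ within radius $5r$ is $s_x$-regular, where $s_x$ is at most a constant times the largest $a_T$ among triangles within distance 3 of $x$, or zero if there are none. These units are separated, so

$$\sum s_x^2\le C\delta_i^2.\tag{A.9}$$

Units beyond radius $5r$ keep their cells.

*(iv) Comparison.* Do this in every disc, obtaining a network $Z$ of $M$ units. For small $\delta$, all are regular. Since regular units are separated,

$$|M-N|\le CB+C\sum r_i^2\le e^{C_1B}.$$

By (A.6) and (A.9), the integral of $U$ for $Z$ is $O(B)$. Lemma 3 gives $f(M)\le C_1B$.

At least one irregular cell has been removed. By (A.2), (A.3) and (A.9),

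$$\sum d_j(Z)\le\sum d_j(X)-c+C\delta^2,$$

with $c,C$ independent of $\delta$. Choose $\delta$ so that $C\delta^2<c$. If $M=N$, then (A.1), which is an equality for $Z$, and Lemma 3 give

$$e_L(N)\le e(Z)\le e(X)=e_*(N).$$

Thus $M=N$ is possible only at a lattice size. □

### Distribution of the misfit

Let $\mathcal P(Y,F)$ be the set of admissible pairs with $1\le N\le Y$ and $A-\sqrt3N\le F$. Throughout, $Y$ is large and $1\le F\le\log Y$. We identify a pair with $\xi=A+\sqrt3N$. Members of $\mathcal P(Y,F)$ lie in the rectangle

$$0<\xi\le4Y,\qquad0<\xi'\le F.\tag{A.10}$$

The totally positive units of $\mathbb Z[\sqrt3]$ are the powers of $2+\sqrt3=|1+e^{i\pi/6}|^2$. Multiplication by them preserves admissibility.

Write $d(n)$ for the divisor function. We use the following case of the mean value theorem of Wirsing (1961). Suppose that $g$ is multiplicative, that $0\le g\le d$, and that for primes $p>3$ the value $g(p)$ is 2 if $p\equiv1\pmod{12}$ and 0 otherwise. Then

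$$\sum_{n\le y}g(n)\asymp y/\sqrt{\log y}.\tag{A.11}$$

LEMMA 5. $|\mathcal P(Y,F)|\asymp FY/\sqrt{\log Y}$.

*Proof.* If $\xi=z\bar z$, then $n=\xi\xi'=|zz'|^2$ is a sum of two squares, because $zz'=a^2-ab+b^2\in\mathbb Z[i]$. Let $g(n)$ be the number of ideals of $\mathbb Z[\sqrt3]$ of norm $n$ when $n$ is a sum of two squares, and zero otherwise. This function satisfies the hypotheses of (A.11).

An ideal of norm $n$ has at most $1+\log(4FY/n)$ generators in (A.10). By partial summation,

$$|\mathcal P(Y,F)|\le\sum_{n\le4FY}g(n)\big(1+\log(4FY/n)\big)\ll FY/\sqrt{\log Y}.$$

Conversely, let $n$ be squarefree, with all prime factors congruent to 1 modulo 12, and let $F^2<n\le FY/2$. These primes split completely in $\mathcal O$. Each of the $d(n)$ ideals of $\mathbb Z[\sqrt3]$ of norm $n$ therefore has a generator $\xi=z\bar z$.

Multiply by a unit so that $F/(2+\sqrt3)<\xi'\le F$. Then $N=(\xi-\xi')/(2\sqrt3)$ lies in $[1,Y]$. Distinct ideals give distinct pairs, and (A.11) supplies the lower bound. □

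LEMMA 6. *Let $(u,h)\ne(0,0)$ be integers with $|u|,|h|\le\log Y$. The number of $(A,N)\in\mathcal P(Y,F)$ for which $(A+u,N+h)$ is admissible is $O(FY\log\log Y/\log Y)$.*

*Proof.* Put $\lambda=u+\sqrt3h$. Consider primes $p\equiv11\pmod{12}$ with $(\log Y)^3<p<Y^{1/40}$. Each splits into two prime ideals of $\mathbb Z[\sqrt3]$. Neither divides $\lambda$, since $0<|u^2-3h^2|<p$. Both remain prime in $\mathcal O$, since $-1$ is not a square modulo $p$. An admissible number therefore cannot have valuation exactly 1 at either ideal.

Let $E_p$ be the set of $\xi$ for which $\xi$ or $\xi+\lambda$ has valuation 1 at one of these ideals. It is a union of classes modulo $p^2$, of density

$$g(p)=1-\left(1-\frac{2(p-1)}{p^2}\right)^2=\frac4p+O(p^{-2}).$$

Multiplication by a suitable unit turns (A.10) into a rectangle with both sides $\asymp\sqrt{FY}$, and permutes residue classes. Let $D$ be a squarefree product of our primes. Counting each of the at most $D^4$ relevant classes modulo $D^2$ shows that (A.10) contains

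$$V\prod_{p\mid D}g(p)+r_D,\qquad r_D\ll D^4\sqrt{FY},$$

elements of $\bigcap_{p\mid D}E_p$, where $V=2FY/\sqrt3$.

Since $g(p)\le4/p<1/2$, Selberg's upper bound sieve (Halberstam & Richert, 1974, Chapters 3–4) bounds the number of elements outside all the $E_p$ by

$$CV\prod_p(1-g(p))+\sum_{D<Y^{1/20}}d(D)^2|r_D|.$$

By Mertens' theorem for progressions, the product is $O(\log\log Y/\log Y)$. The last sum is $O(Y^{4/5})$. □

The last lemma uses the mean square method for lattice points in thin annuli (cf. Bleher & Lebowitz, 1995).

LEMMA 7. *There is an absolute $F_0$ such that, for all but $O(Y/\log Y)$ integers $N\in[Y,2Y]$, some integer $M\in[N,N+(\log Y)^{130}]$ has $f(M)\le F_0$.*

*Proof.* The points $(z,z')$, $z\in\mathcal O$, form a lattice in $\mathbb C^2$. Its dual is $\{(\zeta,-\zeta')/\sqrt3:\zeta\in\mathcal O\}$. Indeed, for $z=a-\omega b$ and $\zeta=a_1-\omega b_1$, the real inner product is $-\operatorname{Im}(a\bar b_1-b\bar a_1)$, a unimodular integer pairing.

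Choose a non-zero real radial Schwartz function $h$ on $\mathbb C$ whose Fourier transform is supported in the disc of radius $1/(2\sqrt3)$. Put $v(y)=(F_0-|y|^2)h(y)^2$, with $F_0$ so large that $\hat v(0)>0$. Then $\hat v$ is supported in the disc of radius $1/\sqrt3$.

Put $L=\log Y$ and $\delta=L^{129}/\sqrt Y$. Let $\beta\ge0$ be smooth, radial and supported in the unit disc, with integral 1. Let $\psi_R$ be the convolution of $\delta^{-2}\beta(\cdot/\delta)$ with arc length on the circle of radius $R$. Poisson summation gives

$$\sum_z\psi_R(z)v(z')=cR\sum_\zeta J_0\!\left(\frac{2\pi R|\zeta|}{\sqrt3}\right)\hat\beta\!\left(\frac{\delta\zeta}{\sqrt3}\right)\hat v\!\left(\frac{\zeta'}{\sqrt3}\right),\tag{A.12}$$

where $J_0$ is the Bessel function.

Call $R\in[\sqrt Y,3\sqrt Y]$ *bad* if no $z$ satisfies both $\big||z|-R\big|\le\delta$ and $|z'|^2\le F_0$. For bad $R$, the left side of (A.12) is non-positive. The terms with $\zeta\ne0$ must then sum to at most $-\hat v(0)$.

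These terms have $|\zeta'|\le1\le|\zeta|$, since $|\zeta\zeta'|\ge1$. By (7),

$$|\zeta|^2=\lfloor\sqrt3m\rfloor+1+\sqrt3m$$

for an integer $m\ge0$. Let $\nu(m)$ count such $\zeta$, and let $3\rho_m^2$ denote the right side. Then $\rho_m\asymp\sqrt{m+1}$ and $\rho_{m+1}-\rho_m\gg(m+1)^{-1/2}$.

For given $m$, the ideal $(\zeta)$ determines $\zeta$ up to one of the 12 roots of unity in $\mathcal O$. A quartic field has at most $d(n)^3$ ideals of norm $n$, so $\nu(m)\le12d(n)^3$ with $n=|\zeta\zeta'|^2$. For $m\le y$ and $y\ge2$, we have $n\le5y$. As in Lemma 5, each $n$ arises from $O(d(n)\log y)$ values of $m$. Hence

$$\sum_{m\le y}\nu(m)^2\ll\log y\sum_{n\le5y}d(n)^7\ll y(\log y)^{128}.\tag{A.13}$$

The sum over $\zeta\ne0$ in (A.12) is $\sum_mb_mJ_0(2\pi R\rho_m)$, with real coefficients $b_m\ll\nu(m)(1+\delta^2m)^{-2}$. Substitute

$$J_0(t)=\sqrt{2/(\pi t)}\cos(t-\pi/4)+O(t^{-3/2}).$$

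By (A.13), the error terms total $O(R^{-3/2}\delta^{-1/2}L^{128})=o(1)$. Every bad $R$ therefore satisfies

$$\Big|\sum_mb_m\rho_m^{-1/2}e^{2\pi iR\rho_m}\Big|^2\gg\sqrt Y.\tag{A.14}$$

Montgomery and Vaughan (1974) showed that, for any interval $I$,

$$\int_I\Big|\sum a_me^{2\pi iR\rho_m}\Big|^2dR\ll\sum|a_m|^2\big(|I|+\gamma_m^{-1}\big),$$

where $\gamma_m$ is the distance from $\rho_m$ to the nearest other frequency. With (A.13), this bounds the integral of the left side of (A.14) by

$$C(\sqrt Y\delta^{-1}+\delta^{-2})L^{128}\ll Y/L.$$

The bad radii thus have measure $O(\sqrt Y/L)$.

To each $N\in[Y,2Y]$ assign the interval of radii on which

$$N+\tfrac12L^{130}\le R^2/(2\sqrt3)<N+\tfrac12L^{130}+1.$$

These intervals are disjoint and have lengths $\asymp Y^{-1/2}$. All but $O(Y/L)$ of them contain a radius which is not bad. For the corresponding $z$, the integer

$$M=\frac{|z|^2-|z'|^2}{2\sqrt3}=N+\tfrac12L^{130}+O(L^{129})$$

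lies in the required range, and $f(M)\le F_0$ by (7). □

### Combining the lemmas

*Proof of Theorem 3.* By Lemmas 2 and 7,

$$e_*(N)\le C\log\log Y\quad\text{for all but }O(Y/\log Y)\text{ integers }N\in[Y,2Y].\tag{A.15}$$

Put $B=(\log\log Y)/(4C_1)$. If $N\in[Y,2Y]$ has $e_*(N)\le B$, Lemma 4 places it within $(\log Y)^{1/4}$ of a size with misfit at most $C_1B$. By Lemma 5, the number of such $N$ is

$$O\big(Y\log\log Y/(\log Y)^{1/4}\big)=o(Y).$$

Finally, we may assume $\gamma>0$. By (6) and Lemma 5, only $O(Y(\log Y)^{\gamma-1/2})=o(Y)$ integers in $[Y,2Y]$ have $e_L(N)<(\log N)^\gamma$. Summing over dyadic intervals proves the theorem. □

*Proof of Theorem 2.* A lattice size satisfying the bound in (A.15) has $f(N)\ll\log\log Y$, by (6). Lemma 5 and dyadic summation give the upper bound.

For the lower bound, put $F=(\log\log Y)/(4C_1)$. Call $(A,N)\in\mathcal P(Y,F)$ *crowded* if a different admissible pair $(A_1,M)$ satisfies

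$$|M-N|\le(\log Y)^{1/4},\qquad A_1-\sqrt3M\le C_1F.$$

There are $O(F(\log Y)^{1/4})$ possible differences between the two pairs. By Lemma 6, the number of crowded pairs is

$$O\left(\frac{F^2Y\log\log Y}{(\log Y)^{3/4}}\right)=o\left(\frac{FY}{\sqrt{\log Y}}\right).$$

Discard these, together with the $O(F\log Y)$ pairs having $N<\log Y$. By Lemma 5, at least $cFY/\sqrt{\log Y}$ pairs remain. They have distinct values of $N$, because two pairs with the same $N$ would be crowded.

For each remaining pair, (6) gives $e_*(N)\le e_L(N)\le F$. If $N$ were not a lattice size, Lemma 4 with $B=F$ would supply $M\ne N$ making the pair crowded. Every remaining $N$ is therefore a lattice size, which proves the lower bound. □
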